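\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\T}{^{\top}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\allowdisplaybreaks

\begin{document}
\title{Noisy Networks with Conservative Dynamics:\\ When Does Diffusive Coupling Prevent Heating?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Diffusively coupled copies of a norm-preserving system settle on a common energy level, and the coupling vanishes on synchronized motion. We ask whether this level must wander off to infinity when the agents receive independent isotropic white noises of equal intensity, as it does for linear agents. The inherent dynamics is a nonlinear polynomial vector field that preserves the Euclidean norm and volume, and there are at least two agents. If the leading part of the field has no linearly stable equilibrium on the unit sphere, all moments stay bounded under uniform joint strong connectivity, with the usual dwell time and weight bounds. For homogeneous quadratic fields whose linearly stable equilibria on the sphere are nonresonant, we find the exact criterion on a fixed strongly connected digraph. A stationary distribution exists if and only if $\|\pi\|^2<\gamma_\star$, where $\pi$ is the normalized left null vector of the Laplacian and $\gamma_\star$ is an explicit constant of the agent. The noise intensity and the overall coupling strength play no role. For identical rigid bodies coupled through their angular momenta, four agents never suffice and five can. Without nonresonance we give a sufficient spectral condition for fixed undirected graphs. The exact criterion is also extended to fixed leader-follower networks.
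\end{abstract}

\section{Introduction}
Let $\cV=\{1,\dots,N\}$, $N\ge2$, be a set of identical agents that communicate over a switching digraph $\mathcal G_{\sigma(t)}$. The state $x_i\in\R^n$ of agent $i$ obeys
\begin{equation}\label{sys}
dx_i=\Big[f(x_i)+\sum_{j}a_{ij}(t)(x_j-x_i)\Big]dt+\varepsilon\,dW_i .
\end{equation}
Here $f$ is the inherent dynamics, $a_{ij}(t)$ is the weight of the edge $(j,i)$, and $W_1,\dots,W_N$ are independent standard Brownian motions in $\R^n$.

For $\varepsilon=0$, Yang, Meng, Shi, Hong and Johansson \cite{yang} proved that a convex Lyapunov function $\varphi$ for $f$ and uniform joint strong connectivity yield \emph{$\varphi$-synchronization}: all the $\varphi(x_i(t))$ tend to one level $d_\star$. The underlying differential inequality was later treated under weaker hypotheses on the graph in \cite{pc}. The level is most delicate when $f$ conserves $\varphi$, and we take $\varphi(\eta)=\|\eta\|^2$. Then every level carries synchronized motions, on which nothing is dissipated. If $f$ is linear and $\varepsilon>0$, a weighted average of the agents does not feel the coupling, and its mean energy at time $t$ is at least $n\varepsilon^2t/N$. No network of linear conservative agents can absorb the noise.

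This paper asks whether nonlinear agents can, and how many are needed. The noise keeps the agents slightly apart, and a nonlinear flow stretches their differences at the expense of the common motion. The coupling may therefore dissipate more energy than the noise supplies. For polynomial $f$ preserving the norm and volume, we show that this effect always wins unless the leading part of $f$ has a linearly stable equilibrium on the unit sphere. For homogeneous quadratic $f$ with nonresonant equilibria of this kind, and a fixed graph, we determine exactly when it wins, including the critical case.

For a fixed graph, \eqref{sys} is a diffusion with degenerate damping whose undamped subspace is the synchronization manifold. The closest results we know are those of Bedrossian and Liss \cite{bl} and of Bedrossian, Blumenthal, Callis and Liss \cite{bbcl}. They construct stationary measures when the conservative flow leaves the undamped subspace except at unstable equilibria. One three-dimensional example with heteroclinic orbits in that subspace is also treated in \cite{bl}, and existence and nonexistence results for the Lorenz system appear in \cite{fgh}. These results do not cover \eqref{sys}. Its undamped subspace is invariant and carries the whole flow of $f$, stable equilibria included.

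Two of our tools come from earlier work. Bedrossian, Blumenthal and Punshon-Smith \cite{bbps} combined a Fisher information bound with the shear between energy shells to estimate Lyapunov exponents. We use that idea at infinite energy. Correctors for fast oscillations at high energy were used by Hairer and Mattingly \cite{hm} and by Hairer \cite{hairer}, who found a threshold for the existence of a stationary measure in a chain of two oscillators.

Section~\ref{sec-main} formulates the problem and states the results, which are proved in Section~\ref{sec-proofs}. Section~\ref{sec-lf} deals with leader-follower networks, and Section~\ref{sec-conc} closes the paper.

\section{Problem Definition and Main Results}\label{sec-main}
\subsection{Problem Set-up}
We keep the conventions of \cite{yang} for the graph. Switching instants are at least $\tau_D>0$ apart. The weights are piecewise continuous, lie in $[a_*,a^*]\subset(0,\infty)$ on the edges that are present, and are zero otherwise. The Laplacian is given by $(L(t)z)_i=\sum_ja_{ij}(t)(z_i-z_j)$. A network is \emph{fixed} if $L$ is constant, and \emph{undirected} if $L$ is symmetric. From now on $\varepsilon>0$, $x=(x_1,\dots,x_N)$, and $\cA$ is the generator of \eqref{sys}. Positive constants $c,C$ may change from line to line.

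\begin{definition}
The graph is \emph{uniformly jointly strongly connected} if, for some $T_c>0$, the edges that occur during $[t,t+T_c)$ form a strongly connected digraph for every $t\ge0$.
\end{definition}

\begin{assumption}\label{ass1}
$f$ is a polynomial vector field of degree $p\ge2$ with $\langle\eta,f(\eta)\rangle\equiv0$ and $\dv f\equiv0$.
\end{assumption}

Solutions do not explode, because $\cA\|x\|^2\le C(1+\|x\|^2)$. Let $g$ be the homogeneous part of $f$ of degree $p$. It also satisfies Assumption~\ref{ass1}. We write $\Phi_t$ for its flow and put $J_u=Dg(u)$.

\begin{definition}
A unit vector $u$ is an \emph{elliptic direction} if $g(u)=0$ and $\sup_{t\ge0}\|e^{tJ_u}\|<\infty$. The set of elliptic directions is $\cU$. For $u\in\cU$ let
\[
\gamma(u)=\lim_{T\to\infty}\frac1T\int_0^T\|e^{tJ_u}\|_F^2\,dt-n,\qquad
\kappa(u)=\frac1n\sup_{t\ge0}\|e^{tJ_u}\|_1,
\]
where $\|\cdot\|_F$ is the Frobenius norm and $\|\cdot\|_1$ is the sum of the singular values. Put $\gamma_\star=\inf_\cU\gamma$ and $\kappa_\star=\inf_\cU\kappa$, with $\inf\emptyset=\infty$.
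\end{definition}

Since $\tr J_u=0$, ellipticity means that $J_u$ is diagonalizable with spectrum on the imaginary axis. Since $\det e^{tJ_u}=1$, we have $\gamma(u)\ge0$ and $\kappa(u)\ge1$, with equality exactly when $J_u$ is skew-symmetric. Homogeneity gives $J_uu=0$, and differentiating $\langle\eta,g(\eta)\rangle=0$ gives $J_u\T u=0$. Thus $J_u$ maps $u^\perp$ into itself.

The energy balance of the network takes the following form.

\begin{lemma}\label{lem-energy}
Let Assumption~\ref{ass1} hold and let the graph be uniformly jointly strongly connected. There is a probability vector $\pi(t)$, with entries bounded away from zero, such that $\dot\pi\T=\pi\T L(t)$. The quantities
\[
\cH=\sum_i\pi_i\|x_i\|^2,\qquad \cD=\sum_{i,j}\pi_ia_{ij}\|x_j-x_i\|^2
\]
satisfy
\begin{equation}\label{energy}
d\cH=(n\varepsilon^2-\cD)\,dt+2\varepsilon\sum_i\pi_i\langle x_i,dW_i\rangle .
\end{equation}
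For a deterministic state at time $s$, any $T\ge0$ and any integer $q\ge1$,
\begin{equation}\label{apriori}
\E\int_s^{s+T}\cD\,dt\le\cH(s)+n\varepsilon^2T,\qquad
\E\,\cH(s+T)^q\le C_q(\cH(s)+T)^q .
\end{equation}
\end{lemma}

For a fixed network we take $\pi$ constant, so that $\pi\T L=0$. We use the following classical facts on nonexplosive nondegenerate diffusions \cite[Chapter~4]{khas}, \cite{bhat}. If a stationary distribution exists, it is unique. In that case, from every initial state, the time-averaged laws converge to it and every ball is reached in finite mean time.

\subsection{Inherent Dynamics without Elliptic Directions}

\begin{theorem}\label{thm1}
Let Assumption~\ref{ass1} hold with $\cU=\emptyset$, and let the graph be uniformly jointly strongly connected. Then $\sup_{t\ge t_0}\E\|x(t)\|^q<\infty$ for every $q>0$, every $t_0\ge0$ and every $x(t_0)\in\R^{nN}$.
\end{theorem}

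\begin{remark}
The theorem covers the anharmonic oscillator $\dot z=\mathrm i(1+|z|^2)z$ and the cubic Schr\"odinger equation on any finite lattice, since $g$ has no zero on the sphere in either case. The mean energy of one such agent grows like $n\varepsilon^2t$. Two of them keep each other bounded, however weak the coupling and however strong the noise.
\end{remark}

\subsection{Quadratic Inherent Dynamics}

\begin{assumption}\label{ass2}
$f$ is homogeneous of degree two. For each $u\in\cU$, no eigenvalues $\lambda_1,\lambda_2,\lambda_3$ of $J_u|_{u^\perp}$, distinct or not, satisfy $\lambda_1=\lambda_2+\lambda_3$.
\end{assumption}

Our main result is the following.

\begin{theorem}\label{thm2}
Let Assumptions~\ref{ass1} and~\ref{ass2} hold. A fixed strongly connected network \eqref{sys} has a stationary distribution if and only if
\[
\|\pi\|^2=\sum_i\pi_i^2<\gamma_\star .
\]
For an undirected or weight-balanced network this reads $N\gamma_\star>1$.
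\end{theorem}

In the balanced case, only the number of agents matters. The topology, the weights and the noise intensity all drop out.

\begin{corollary}\label{cor1}
Let $f(\eta)=\eta\times\mathrm{diag}(I_1,I_2,I_3)^{-1}\eta$, with $0<I_1<I_2<I_3$, be Euler's equation for the angular momentum of a rigid body in its own frame. Put $a=I_2^{-1}-I_3^{-1}$, $b=I_1^{-1}-I_2^{-1}$ and $\alpha=\max(a/b,b/a)$. A fixed strongly connected network has a stationary distribution if and only if
\[
\|\pi\|^{-2}>2\alpha(1+\alpha).
\]
This never holds for $N\le4$. On a connected undirected graph it holds exactly for $N\ge5$ when $(I_1,I_2,I_3)=(3,4,6)$, and exactly for $N\ge13$ when $(I_1,I_2,I_3)=(2,3,4)$.
\end{corollary}

\subsection{Resonant Inherent Dynamics}
For $n=3$, nonresonance only says that $J_u\ne0$ on $\cU$. In general it excludes elliptic directions that are not isolated zeros, and for even $n$ it forces $\cU=\emptyset$. The next condition is sufficient without any such restriction.

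\begin{theorem}\label{thm3}
Let Assumption~\ref{ass1} hold. A fixed connected undirected network has a stationary distribution if $\kappa_\star\tr\sqrt L>\sqrt{N\tr L}$.
\end{theorem}

\begin{corollary}\label{cor2}
For a homogeneous quadratic $f$ satisfying Assumption~\ref{ass1}, the following are equivalent.
\begin{itemize}
\item[(i).] $f$ has no nonzero linear first integral.
\item[(ii).] Some fixed strongly connected network has a stationary distribution for some $\varepsilon>0$.
\item[(iii).] There is $d_0$, depending only on $f$, such that every fixed connected undirected regular network of degree at least $d_0$, with equal weights, has one for every $\varepsilon>0$.
\end{itemize}
\end{corollary}

For example, (i) holds for the Lorenz-96 nonlinearity $f_j(\eta)=(\eta_{j+1}-\eta_{j-2})\eta_{j-1}$, with indices modulo $n\ge4$.

\section{Proofs of the Main Results}\label{sec-proofs}
Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$, and put $\bar\chi=1-\chi$.

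\subsection{Proof of Lemma~\ref{lem-energy}}
We use Kolmogorov's absolute probabilities, as is customary in consensus theory \cite{tn}. Let $P(t,s)$ be the transition matrix of $\dot z=-L(t)z$. It is stochastic. With $\lambda=(N-1)a^*$ it satisfies $P_{ii}\ge e^{-\lambda(t-s)}$ and $P_{ij}\ge e^{-\lambda(t-s)}\int_s^ta_{ij}$. Over a window of length $T_c+2\tau_D$ it therefore dominates $c(I+A)$, where $A$ is the adjacency matrix of a strongly connected digraph. Over $N-1$ consecutive windows, all its entries exceed a fixed positive constant. A subsequential limit $\pi(s)\T$ of $N^{-1}\mathbf 1\T P(t,s)$ as $t\to\infty$ satisfies $\pi(s)\T=\pi(t)\T P(t,s)$, and so has the stated properties.

It\^o's formula and the identity
\begin{equation}\label{polar}
2\langle x_i,x_j-x_i\rangle=\|x_j\|^2-\|x_i\|^2-\|x_j-x_i\|^2
\end{equation}
give \eqref{energy}. The martingale part has quadratic variation rate at most $4\varepsilon^2\cH$, so the drift of $\cH^q$ is at most $C_q\cH^{q-1}$. Localization and induction on $q$ give \eqref{apriori}.

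\subsection{Proof of Theorem~\ref{thm1}}
We begin with two lemmas that serve all three theorems. Both are stated under the hypotheses of Lemma~\ref{lem-energy}. Put $\ell=\sup_t\tr L(t)$ and $\beta=2n\ell/\varepsilon^2$.

\begin{lemma}\label{lem-fisher}
Let $x(s)$ be deterministic, let $T\ge1$, and let $I\subset[s+1,s+T]$ be measurable. For every bounded $C^1$ vector field $Y$ on $\R^{nN}$ with bounded derivative,
\[
\Big(\E\int_I\dv Y(x)\,dt\Big)^2\le\big[\beta T+C\log(2+\cH(s)+T)\big]\;\E\int_I\|Y(x)\|^2dt,
\]
where $C$ does not depend on $s$, $x(s)$, $T$, $I$ or $Y$.
\end{lemma}

\begin{proof}
Let $1/\delta$ be a positive integer and $t_k=s+k\delta$. Define $x^\delta$ by $x^\delta(s)=x(s)$ and the following two rules. On $[t_k,t_{k+1})$, set $x^\delta(t)=x^\delta(t_k)+\varepsilon(W(t)-W(t_k))$. At time $t_{k+1}$, apply the flow map of the noiseless network from $t_k$ to $t_{k+1}$. The drift is locally Lipschitz and the noise is additive, so Gronwall's inequality gives $x^\delta\to x$ almost surely, locally uniformly. The flow maps do not increase $\cH$, so $\E\|x^\delta(t)\|^2\le C(\cH(s)+t-s)$.

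Let $h(t)$ and $\mathcal I(t)$ be the differential entropy and the Fisher information of $x^\delta(t)$. We use de Bruijn's identity, the entropy power inequality and the Gaussian upper bound on entropy \cite{dct}. Inside each step, $h'=\varepsilon^2\mathcal I/2$. Each flow map is a diffeomorphism with constant Jacobian determinant $\exp(-n\int\tr L)$, so it lowers $h$ by at most $n\ell\delta$. The entropy power $\mathsf N=e^{2h/(nN)}/(2\pi e)$ thus obeys
\[
\mathsf N(t_{k+1})\ge e^{-2\ell\delta/N}\big(\mathsf N(t_k)+\varepsilon^2\delta\big),\qquad
\mathsf N(t)\le\frac{\E\|x^\delta(t)\|^2}{nN}.
\]
In particular $\mathsf N(s+1)\ge e^{-2\ell/N}\varepsilon^2$. Summing the entropy increments after time $s+1$ yields
\[
\int_{s+1}^{s+T}\mathcal I\,dt\le\beta T+C\log(2+\cH(s)+T).
\]
Integration by parts gives $(\E\dv Y(x^\delta))^2\le\mathcal I\;\E\|Y(x^\delta)\|^2$ inside each step. Apply the Cauchy--Schwarz inequality on $I$ and let $\delta\to0$.
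\end{proof}

Fix a set $\cS\subset\cV$ of at least two agents and put
\[
y=\frac1{|\cS|}\sum_{i\in\cS}x_i,\qquad\theta=\frac y{\|y\|},\qquad v=(x_i-y)_{i\in\cS}.
\]
The vector $v$ lies in $\mathbb V=\{v:\sum_iv_i=0\}$. Take $T_k\to\infty$, $R_k\to\infty$, and solutions started at times $s_k$ from deterministic states with $\cH(s_k)\le T_k$. Let $I_k$ be the set of $t\in[s_k+1,s_k+T_k]$ at which the edges inside $\cS$ connect $\cS$, ignoring their directions. Define measures on $S^{n-1}\times\mathbb V$ by
\[
\int\psi\,d\nu_k=\frac1{T_k}\E\int_{I_k}\chi_k\,\psi(\theta,v)\,dt,\qquad\chi_k=\chi(\|y\|/R_k).
\]
On $I_k$ we have $\|v\|^2\le C\cD$. By \eqref{apriori}, the $\nu_k$ have bounded second moments and are tight.

\begin{lemma}\label{lem-limit}
Every weak limit point $\nu$ of $(\nu_k)$ has the following properties.
\begin{itemize}
\item[(i).] It is invariant under the flow $(\theta,v)\mapsto(\Phi_t\theta,(D\Phi_t(\theta)v_i)_{i\in\cS})$.
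\item[(ii).] $(\int\dv_vY\,d\nu)^2\le\beta\int\|Y\|^2d\nu$ for every smooth $Y:S^{n-1}\times\mathbb V\to\mathbb V$ with bounded $v$-derivative.
\item[(iii).] $\theta\in\cU$ almost everywhere. For every symmetric positive semidefinite matrix $B$ on $\R^{\cS}$ with $B\mathbf 1=0$,
\[
n\tr B\int\kappa(\theta)\,d\nu\le\Big(\beta\int\|(B\otimes I)v\|^2d\nu\Big)^{1/2}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
\noindent Step 1. Let $\psi$ be smooth with compact support. Put $r=\|y\|$ and $\Theta=\chi_kr^{1-p}\psi(\theta,v)$. On the support of $\Theta$, the inherent dynamics moves these variables by
\[
\dot r=O(r^{p-1}),\quad\dot\theta=r^{p-1}g(\theta)+O(r^{p-2}),\quad
\dot v_i=r^{p-1}Dg(\theta)v_i+O(r^{p-2}).
\]
The function $\Theta$ and its first two derivatives are $O(1/R_k)$, and the coupling terms in \eqref{sys} are $O(\sqrt\cD)$. If $\mathcal X$ generates the flow in (i), it follows that
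\[
\cA\Theta=\chi_k\,\mathcal X\psi+O\big((1+\sqrt\cD)/R_k\big).
\]
By the dwell time condition, $I_k$ consists of $O(T_k)$ intervals. It\^o's formula on each of them gives $\int\mathcal X\psi\,d\nu_k=O(1/R_k)$, so $\int\mathcal X\psi\,d\nu=0$. The flow preserves the class of test functions, and (i) follows.

\medskip\noindent Step 2. For $Y$ of compact support, apply Lemma~\ref{lem-fisher} to the field that equals $\chi_kY(\theta,v)$ in the components of $\cS$ and zero in the others. This field does not move $y$, so its divergence is $\chi_k\dv_vY$. Divide by $T_k^2$, use $\chi_k^2\le\chi_k$, and pass to the limit. A cutoff in $v$ then gives (ii) in general, because $\nu$ has a finite second moment.

\medskip\noindent Step 3. Take $Y=(B\otimes M(\theta))v$, whose divergence is $\tr B\,\tr M(\theta)$. By approximation in $L^2((1+\|v\|^2)\nu)$, any bounded Borel matrix function $M$ is allowed. Choose $M=(D\Phi_t\T D\Phi_t)^{1/2}$. Then $\|Y\|=\|(B\otimes D\Phi_t)v\|$, so (i) and (ii) give
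\begin{equation}\label{nuclear}
\tr B\int\|D\Phi_t(\theta)\|_1\,d\nu\le\Big(\beta\int\|(B\otimes I)v\|^2d\nu\Big)^{1/2}
\end{equation}
for all $t$. Differentiating $\Phi_t(\lambda\theta)=\lambda\Phi_{\lambda^{p-1}t}(\theta)$ at $\lambda=1$ gives the shear identity (compare \cite{bbps})
\[
D\Phi_t(\theta)\theta=\Phi_t\theta+(p-1)\,t\,g(\Phi_t\theta).
\]
By (i) and \eqref{nuclear} with any $B\neq0$, the quantity $t\int\|g(\theta)\|\,d\nu$ is bounded for $t\ge0$. Hence $g(\theta)=0$ and $D\Phi_t(\theta)=e^{tJ_\theta}$ almost everywhere.

The restriction of $\nu$ to any Borel set of values of $\theta$ is now invariant. So \eqref{nuclear} remains true when $t$ is a Borel function of $\theta$ with finitely many values. By monotone convergence, its integrand may be replaced by $\sup_{t\ge0}\|e^{tJ_\theta}\|_1$. This supremum is therefore finite almost everywhere, and (iii) follows.
\end{proof}

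We now prove Theorem~\ref{thm1}.

\medskip\noindent Step 1. We first control the agents that are incident to an edge. Let $A(t)$ be the set of these agents, and put $b(t)=\sum_{i\in A(t)}\|x_i(t)\|^2$. Take $T_k$, $R_k$ and solutions as above. Apply Lemma~\ref{lem-limit} to each pair of agents, with $R_k^{1/4}$ in place of $R_k$. Since $\cU=\emptyset$, the masses of the $\nu_k$ tend to zero. Together with Chebyshev's inequality for $v$, this shows that $b\le CR_k^{1/2}$ outside a set of $dt\otimes\Prob$ measure $o(T_k)$. Hence
\begin{equation}\label{active}
\frac1{T_k}\int_{s_k}^{s_k+T_k}\E\min(1,b(t)/R_k)\,dt\to0 .
\end{equation}

\noindent Step 2. Next let $i\notin A(t)$, with $t\ge s_k+T_c+\tau_D$. Agent $i$ became isolated at a switching instant $t'\in[t-T_c,t]$, and the graph is constant on $(t'-\tau_D,t')$. For $r$ in this interval, the agents of $A(r)$ include $i$ and form a closed subsystem until time $t'$. Therefore $\E[\|x_i(t)\|^2\mid x(r)]\le C(1+b(r))$. By Jensen's inequality and averaging over $r$,
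\[
\E\min\Big(1,\frac{\|x_i(t)\|^2}{R_k}\Big)\le\frac C{R_k}+C\int_{t-T_c-\tau_D}^t\E\min\Big(1,\frac{b(r)}{R_k}\Big)dr .
\]
So \eqref{active} also holds with $\cH$ in place of $b$. The sequences were arbitrary. Consequently, for each $\delta>0$ and all sufficiently large $R$,
\begin{equation}\label{return}
\Prob\big(\cH>R\text{ on all of }[s,s+T]\big)\le\delta\quad\text{whenever }T\ge\max(R,\cH(s)),
\end{equation}
uniformly in $s$ and the deterministic state $x(s)$.

\medskip\noindent Step 3. Let $\tau$ be the first time $t\ge s$ at which $\cH\le R$. Define
\[
\tau_0=s,\qquad S_k=R+(\tau_k-s)+\cH(\tau_k),\qquad\tau_{k+1}=\tau_k+S_k .
\]
Then $S_{k+1}\le2S_k+\cH(\tau_{k+1})$. For an integer $q\ge1$, the strong Markov property, \eqref{apriori}, \eqref{return} and the Cauchy--Schwarz inequality give
\[
\E[S_{k+1}^q;\tau>\tau_{k+1}]\le C_q\sqrt\delta\;\E[S_k^q;\tau>\tau_k],
\]
with $C_q$ independent of $R$. Choose $\delta$ so that $C_q\sqrt\delta\le1/2$. On $\{\tau_k<\tau\le\tau_{k+1}\}$ we have $\tau-s\le2S_k$. Summing over $k$,
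\begin{equation}\label{tail}
\E(\tau-s)^q\le2^{q+1}(R+\cH(s))^q .
\end{equation}

\noindent Step 4. Fix an integer $q\ge1$, and take $R\ge\cH(t_0)$ such that \eqref{tail} holds with exponent $2q+4$. Given $t$, let $\Omega_k$ be the event that the last visit to $\{\cH\le R\}$ up to time $t$ occurs in $(t-k-1,t-k]$. Restart the process at its first visit in the closure of this interval. Then \eqref{apriori} gives $\E[\cH(t)^{2q};\Omega_k]\le C(1+k)^{2q}$. For $k\ge2$, the event $\Omega_k$ allows no visit during $[t-k+1,t]$. So \eqref{apriori} and \eqref{tail} give $\Prob(\Omega_k)\le C(1+k)^{-2q-4}$. By the Cauchy--Schwarz inequality, $\E\,\cH(t)^q\le C\sum_{k\ge0}(1+k)^{-2}$ uniformly in $t$. Since $\|x\|^2\le C\cH$, the theorem follows.

\subsection{Proof of Theorem~\ref{thm2}}
For a fixed network started at $x(0)=0$, put $\mu_T=T^{-1}\int_0^T\Prob(x(t)\in\cdot)\,dt$. If the graph is strongly connected, \eqref{apriori} gives $\int\cD\,d\mu_T\le n\varepsilon^2$, and It\^o's formula gives
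\begin{equation}\label{balance}
\lim_{T\to\infty}\int\cA\Theta\,d\mu_T=0
\quad\text{for bounded $\Theta\in C^2$ with }|\cA\Theta|\le C(1+\cD).
\end{equation}

\begin{lemma}\label{lem-escape}
Let Assumption~\ref{ass1} hold, and suppose that a fixed network has no stationary distribution. Then $\mu_T(K)\to0$ for every compact $K$. Suppose also that the graph is strongly connected, and take $\cS=\cV$. Then there is a sequence $T_k\to\infty$ such that, under $\mu_{T_k}$, $\|y\|\to\infty$ in probability and $(\theta,v)$ converges in law. The limit law $\nu$ has the properties in Lemma~\ref{lem-limit}, and
\begin{equation}\label{budget}
\int\cD\,d\nu\le n\varepsilon^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\mu$ be a vague limit point of $\mu_T$, and let $\mathcal P_t$ be the Markov semigroup. For continuous $\psi\ge0$ of compact support, $\mathcal P_t\psi$ is continuous and nonnegative, so $\int\mathcal P_t\psi\,d\mu\le\int\psi\,d\mu$. The measures $\mu\mathcal P_t\le\mu$ have the same finite mass, hence coincide. So $\mu=0$, which is the first claim.

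Under strong connectivity $\|v\|^2\le C\cD$. Thus $v$ is tight and $\|y\|\to\infty$ in probability. Choose $T_k$ so that the law of $(\theta,v)$ converges, and choose $R_k\to\infty$ so slowly that $\mu_{T_k}(\chi_k=1)\to1$. Then $\nu_k$ has the same limit. Finally, $\cD$ is a nonnegative continuous function of $v$, which gives \eqref{budget}.
\end{proof}

By Assumption~\ref{ass2}, $J_u$ is invertible on $u^\perp$ for $u\in\cU$. So $\cU$ consists of isolated points of a real algebraic set, and is finite. We now describe the network near one direction $u\in\cU$. Write $J=J_u|_{u^\perp}$, and let $\Pi$ be the orthogonal projection onto $u^\perp$.

\begin{lemma}\label{lem-normal}
On a narrow open circular cone $\Gamma$ around $u$ there are smooth coordinates $r=\|\eta\|$ and $w\in u^\perp$, homogeneous of degree one, with $\eta=ru+w+O(\|w\|^2/r)$. In these coordinates $\dot\eta=f(\eta)$ becomes
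\begin{equation}\label{normal}
\dot r=0,\quad\dot w=rJw+\rho(r,w),\qquad
\|\rho\|\le C\frac{\|w\|^3}r,\quad\|D\rho\|\le C\frac{\|w\|^2}r .
\end{equation}
Moreover $Dr=u\T+O(\|w\|/r)$ and $Dw=\Pi+O(\|w\|/r)$, and the second derivatives of $r$ and $w$ are $O(1/r)$.
\end{lemma}

\begin{proof}
This is one step of Poincar\'e's normal form. With $\xi=\Pi\eta$ we have $\dot\xi=\langle u,\eta\rangle J\xi+\Pi f(\xi)$. On homogeneous quadratic maps $Q:u^\perp\to u^\perp$, the operator $Q\mapsto JQ(\xi)-DQ(\xi)J\xi$ has the eigenvalues $\lambda_1-\lambda_2-\lambda_3\ne0$. Choose $Q$ whose image is $\Pi f(\xi)$, and put $w=\xi+Q(\xi)/r$. Then
\[
\dot w-rJw=(\langle u,\eta\rangle-r)\Big(I+\frac{DQ(\xi)}r\Big)J\xi+\frac1rDQ(\xi)\,\Pi f(\xi).
\]
Near $u$ we have $r-\langle u,\eta\rangle=O(\|\xi\|^2/r)$. So the right side is $r^2$ times a smooth function of $w/r$ that vanishes to third order at $0$. This gives \eqref{normal}. The other claims follow from the formulas for $r$ and $w$.
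\end{proof}

We take $\Gamma$ so narrow that its closure contains no other point of $\cU$. On $u^\perp$ define
\[
G(w,w')=\lim_{T\to\infty}\frac1T\int_0^T\langle e^{tJ}w,e^{tJ}w'\rangle\,dt,\qquad G(w)=G(w,w).
\]
This is an inner product for which $J$ is skew, and its Euclidean trace is $n-1+\gamma(u)$.

On $\Omega=\Gamma^N$, let $(r_i,w_i)$ be the coordinates of agent $i$, and put
\[
m=\sum_i\pi_ir_i,\qquad\zeta_i=r_i-m,\qquad\mathbf w=(w_i)_{i\in\cV},\qquad s=1+\|\mathbf w\|+\|\zeta\| .
\]
Note that $\pi\T\zeta=0$. Consider the region where $m$ is large and $s\le\sqrt m$. There, Lemma~\ref{lem-normal} and It\^o's formula give
\begin{align*}
dr_i&=\big[-(Lr)_i+O(s^2/m)\big]dt+\varepsilon\big(u\T+O(s/m)\big)dW_i,\\
dw_i&=\big[(m+\zeta_i)Jw_i-(L\mathbf w)_i+O(s^3/m)\big]dt+\varepsilon\big(\Pi+O(s/m)\big)dW_i .
\end{align*}
In particular $\cA m=O(s^2/m)$. Also $\|\nabla m\|=\|\pi\|$. For any $C^2$ function $F(\mathbf w,\zeta)$ we obtain
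\begin{equation}\label{expand}
\cA F=m\,\cR F+\cA_0F+O\big(s^3(\|DF\|+\|D^2F\|)/m\big).
\end{equation}
Here $\cR=\sum_i\langle Jw_i,\nabla_{w_i}\rangle$, and $\cA_0$ is the generator of
\begin{equation}\label{reduced}
\begin{aligned}
d\zeta_i&=-(L\zeta)_i\,dt+\varepsilon u\T\Big(dW_i-\sum_j\pi_j\,dW_j\Big),\\
dw_i&=\big[\zeta_iJw_i-(L\mathbf w)_i\big]dt+\varepsilon\Pi\,dW_i .
\end{aligned}
\end{equation}
Put $E=\sum_i\pi_iG(w_i)$, $Z=\sum_i\pi_i\zeta_i^2$ and $S=E+Z$. Then $\cR S=0$. The noise contributes $\varepsilon^2(n-1+\gamma(u))$ to $\cA_0E$ and $\varepsilon^2(1-\|\pi\|^2)$ to $\cA_0Z$. Using \eqref{polar} for the inner product $G$ and for scalars, we get
\begin{equation}\label{key}
\begin{gathered}
\cA_0S=\varepsilon^2\big(n+\gamma(u)-\|\pi\|^2\big)-\cD_G,\\
\cD_G=\sum_{i,j}\pi_ia_{ij}\big[G(w_j-w_i)+(\zeta_j-\zeta_i)^2\big].
\end{gathered}
\end{equation}

\subsubsection*{Sufficiency}
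Suppose that there is no stationary distribution. We show that $\gamma_\star\le\|\pi\|^2$. Take $\mu_k=\mu_{T_k}$ and $\nu$ from Lemma~\ref{lem-escape}. For $u\in\cU$, let $\nu_u$ be the restriction of $\nu$ to $\{\theta=u\}$ and let $p_u$ be its mass. Then $\sum_\cU p_u=1$. Fix $u$. We have $\mu_k(\Omega)\to p_u$, and on $\Omega$ the following limits hold in $\mu_k$-probability:
\begin{equation}\label{inprob}
\begin{gathered}
m\to\infty,\qquad w_i/r_i\to0,\qquad r_i/r_j\to1,\\
(r_j-r_i)u+(w_j-w_i)-(v_j-v_i)\to0 .
\end{gathered}
\end{equation}
The last one follows from the tightness of $v$ and the estimates on $Dr$ and $Dw$.

\medskip\noindent Step 1. We show that $w_1$ is tight on $\Omega$. The idea is that two agents at different radii rotate about $u$ at different speeds, so they can stay close only near the axis. Let $\delta>0$ be small and $M\ge1$. For $x_1,x_2\in\Gamma$ put $z=r_2-r_1$ and
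\[
\Lambda=M^2+G(w_1)+G(w_2),\qquad\Xi=\frac{G(w_2,Jw_1)}\Lambda,
\]
\[
\omega=\chi(\delta r_1)\,\bar\chi\Big(\frac{r_1}{2r_2}\Big)\bar\chi\Big(\frac{r_2}{2r_1}\Big)\prod_{i=1,2}\bar\chi\Big(\frac{G(w_i)}{\delta^2r_i^2}\Big).
\]
The function $\Theta=\omega\,\Xi\arctan z$, extended by zero, is smooth and bounded. The constants below do not depend on $\delta$ or $M$.

Put $d=\|x_1-x_2\|\le C\sqrt\cD$ and $b=\|w_1\|+\|w_2\|$. On the support of $\omega$ we have $b\le C\delta r_1$ and $|z|+\|w_1-w_2\|\le Cd$. Since $G(w_1,Jw_1)=0$, also $|\Xi|\le Cd/\sqrt\Lambda$. Write $\rho_i=\rho(r_i,w_i)$. Along the inherent dynamics \eqref{normal}, $\dot z=0$ and
\[
\frac d{dt}G(w_2,Jw_1)=z\,G(Jw_2,Jw_1)+G(\rho_2-\rho_1,Jw_1)+G(\rho_1,J(w_1-w_2)).
\]
The first term is $z\,G(Jw_1)+O(bd^2)$, and the other two are $O(b^3d/r_1)$. Moreover $\dot\Lambda=O(b^4/r_1)$ and $\dot\omega=O(b^4/(\delta^2r_1^3))$. Since $\Lambda\ge c(b^2+M^2)$, the inherent dynamics contributes to $\cA\Theta$ the amount
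\[
\omega\,z\arctan z\;\frac{G(Jw_1)}\Lambda+O(\delta d+d^2/M).
\]
The first two derivatives of $\omega\arctan z$ are bounded, and those of $\Xi$ are $O(1/M)$. So those of $\Theta$ are $O((1+d)/M)$, and the coupling and the noise contribute $O((1+\cD)/M)$. By \eqref{balance},
\[
\limsup_k\int\omega\,z\arctan z\;\frac{G(Jw_1)}\Lambda\,d\mu_k\le C(\delta+1/M).
\]
The integrand is nonnegative. For $a\in(0,1)$, it is at least $ca^2$ wherever $\omega=1$, $|z|\ge a$ and $d\le M\le\|w_1\|$, because $J$ is invertible. With \eqref{inprob} this yields
\[
\limsup_k\mu_k(\Omega,\|w_1\|\ge M)\le\nu\big(|\langle u,v_2-v_1\rangle|\le a\big)+\frac C{M^2}+\frac{C(\delta+1/M)}{a^2}.
\]
Apply Lemma~\ref{lem-limit}(ii) to $Y=\arctan(\langle u,v_2-v_1\rangle/a)\,(-u,u,0,\dots,0)$. It shows that the first term on the right is at most $Ca$. Letting $\delta\to0$, $M\to\infty$ and $a\to0$, in this order, proves the tightness.

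\medskip\noindent Step 2. We compute the dissipation near $u$. By Step~1 and \eqref{inprob}, along a subsequence the law of $(\mathbf w,\zeta)$ on $\Omega$ converges to a measure $\bar\nu$ of mass $p_u$. Let $\psi(t)=-\int_t^\infty\bar\chi(t'/M)\,dt'$. For large $R$, the function $\chi(m/R)\psi(S)$, extended by zero outside $\Omega$, is admissible in \eqref{balance}. Since $\cR S=0$, \eqref{expand} gives
\[
\int\cA_0\psi(S)\,d\bar\nu=0,\qquad
\cA_0\psi(S)=\bar\chi(S/M)\,\cA_0S+O\big(S|\psi''(S)|\big).
\]
The last term is bounded uniformly in $M$ and tends to zero pointwise as $M\to\infty$. By \eqref{key} and monotone convergence,
\[
\int\cD_G\,d\bar\nu=p_u\,\varepsilon^2\big(n+\gamma(u)-\|\pi\|^2\big).
\]

\noindent Step 3. By Lemma~\ref{lem-limit}(i), $\int\|e^{tJ}\Pi(v_j-v_i)\|^2d\nu_u$ does not depend on $t$. Averaging over $t$ shows that it equals $\int G(\Pi(v_j-v_i))\,d\nu_u$. By \eqref{inprob}, therefore, $\int\cD\,d\nu_u=\int\cD_G\,d\bar\nu$. Summing over $u$ and using \eqref{budget}, we find
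\[
n\varepsilon^2\ge\varepsilon^2\big(n+\gamma_\star-\|\pi\|^2\big),
\]
as required.

\subsubsection*{Necessity}
Suppose that $\gamma_\star\le\|\pi\|^2$, and fix $u\in\cU$ with $\gamma(u)=\gamma_\star$. The next lemma will keep the agents near the axis.

\begin{lemma}\label{lem-confine}
For each integer $q\ge2$ there is a smooth function $F(\mathbf w,\zeta)$ such that
\[
\cR F=0,\qquad F\ge cs^{2q},\qquad\|DF\|+\|D^2F\|\le CF,\qquad\cA_0F\le C-cF .
\]
\end{lemma}

\begin{proof}
Delete the noise from the second equation of \eqref{reduced}, and let $\cA_1$ be the resulting generator. Then $\cA_0=\cA_1+\frac{\varepsilon^2}2\Delta_{\mathbf w}$. Along the new system,
\[
\dot E=-\sum_{i,j}\pi_ia_{ij}G(w_j-w_i)\in[-CE,0].
\]
For this system started at $(\mathbf w,\zeta)$, put $F_0=\int_0^1\E\,E(\mathbf w(t))^q\,dt$.

The equation for $\mathbf w$ is linear. Its propagators do not increase $E$, and they commute with $I\otimes e^{tJ}$. Also, $\zeta(t)$ is $e^{-tL}\zeta$ plus a process that does not depend on the initial state. By Duhamel's formula, each $\zeta$-derivative of the propagator is bounded by a deterministic constant for $t\le1$. Hence $F_0$ is a homogeneous polynomial of degree $2q$ in $\mathbf w$, whose coefficients are smooth in $\zeta$ and bounded together with their derivatives. Furthermore,
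\[
F_0\ge cE^q,\qquad\cR F_0=0,\qquad\cA_1F_0=\E\,E(\mathbf w(1))^q-E(\mathbf w)^q\le0 .
\]
The last inequality is strict for $\mathbf w\ne0$. Indeed, equality would force $w_1(t)=\dots=w_N(t)\ne0$ on $[0,1]$ almost surely. Then $(\zeta_1-\zeta_2)Jw_1\equiv0$, so $\zeta_1\equiv\zeta_2$, which has probability zero. By continuity and homogeneity, $\cA_1F_0\le-c_ME^q$ on $\{\|\zeta\|\le M\}$, with $c_M>0$ for each $M$.

Strong connectivity and $\pi\T\zeta=0$ give $\cA_1Z\le\varepsilon^2-cZ$. Hence $\cA_1(E^qZ)\le E^q(\varepsilon^2-cZ)$. For a small constant $b>0$, the function $F_1=F_0+bE^qZ$ thus satisfies $\cA_1F_1\le-cE^q(1+Z)$. Since $|\Delta_{\mathbf w}F_1|\le CE^{q-1}(1+Z)$, we get $\cA_0F_1\le(C-cE^q)(1+Z)$. Finally $\cA_0Z^q\le C-cZ^q$, so $F=1+F_1+Z^q$ has all the stated properties.
\end{proof}

\noindent Step 1. We correct the energy so that its drift is almost constant. The function $t\mapsto\|e^{tJ}w\|^2-G(w)$ is a trigonometric polynomial with mean zero. Let $K(w)$ be the value at $t=0$ of its primitive with mean zero. Then $K$ is a quadratic form and $DK(w)Jw=\|w\|^2-G(w)$. So $\bar K=\sum_{i,j}\pi_ia_{ij}K(w_j-w_i)$ satisfies $\cR\bar K=\cD-\cD_G+O(s^3/m)$. Put
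\[
V=\cH-S+\bar K/m=m^2-E+\bar K/m .
\]
By \eqref{energy}, \eqref{expand} and \eqref{key},
\begin{equation}\label{drift}
\cA V=\varepsilon^2\big(\|\pi\|^2-\gamma_\star\big)+O(s^4/m).
\end{equation}

\noindent Step 2. We turn $V$ into a subsolution. Work in $\Sigma=\{x\in\Omega:m\ge m_0,\ s\le m^{1/16}\}$, with $m_0$ large. There \eqref{drift} gives $\cA V\ge-Cm^{-3/4}$. Also $V\sim m^2$ and $\|\nabla V\|\sim2m\|\pi\|$, uniformly as $m\to\infty$. Hence
\[
\cA(V-V^{3/4})=\big(1-\tfrac34V^{-1/4}\big)\cA V+\tfrac3{32}\varepsilon^2V^{-5/4}\|\nabla V\|^2\ge cm^{-1/2}.
\]
Take $F$ from Lemma~\ref{lem-confine} with $q=32$. By \eqref{expand},
\[
\cA(F/m)=\frac1m\big[\cA_0F+O(s^3F/m)\big]\le\frac Cm .
\]
So $U=V-V^{3/4}-F/m$ satisfies $\cA U\ge0$ on $\Sigma$ when $m_0$ is large enough.

Where $s\ge\frac12m^{1/16}$ we have $F/m\ge cm^3$, and hence $U<0$. Choose $R>0$ larger than all values of $U$ on $\Sigma\cap\{m\le2m_0\}$. The set $\mathcal O=\{x\in\Sigma:U>R\}$ is then open, and $U=R$ on its boundary. It is nonempty, because it contains the synchronized states far out along $u$. Its complement contains a ball around the origin.

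\medskip\noindent Step 3. Suppose that a stationary distribution exists. Start at a point of $\mathcal O$ and let $\tau$ be the exit time from $\mathcal O$. Then $\E\tau<\infty$. Put $\cH^*=\sup_{t\le\tau}\cH(t)$. After localization, \eqref{energy} and the Burkholder--Davis--Gundy inequality give
\[
\E\cH^*\le\cH(0)+n\varepsilon^2\E\tau+C(\E\tau)^{1/2}(\E\cH^*)^{1/2},
\]
so $\E\cH^*<\infty$. The local submartingale $U(x(t\wedge\tau))$ lies between $R$ and $C\cH^*$. Dominated convergence gives $U(x(0))\le\E\,U(x(\tau))=R$, which contradicts $x(0)\in\mathcal O$. Theorem~\ref{thm2} is proved.

\subsection{Proof of Corollary~\ref{cor1}}
Here $f(\eta)=(-a\eta_2\eta_3,\ (a+b)\eta_3\eta_1,\ -b\eta_1\eta_2)$. Its zeros on the sphere are $\pm e_1,\pm e_2,\pm e_3$, and $\pm e_2$ are saddles. On $e_3^\perp$ we have
\[
J=\begin{pmatrix}0&-a\\a+b&0\end{pmatrix},\qquad
e^{tJ}=I\cos\lambda t+\frac J\lambda\sin\lambda t,\qquad\lambda^2=a(a+b).
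\]
The eigenvalues $\pm\mathrm i\lambda$ are nonresonant, and
\[
\gamma(\pm e_3)=\frac{a^2+(a+b)^2}{2a(a+b)}-1=\frac{b^2}{2a(a+b)}.
\]
At $\pm e_1$ the roles of $a$ and $b$ are exchanged. Thus $1/\gamma_\star=2\alpha(1+\alpha)\ge4$, while $\|\pi\|^{-2}\le N$. The two examples have $\alpha=1$ and $\alpha=2$.

\subsection{Proofs of Theorem~\ref{thm3} and Corollary~\ref{cor2}}
Suppose that a fixed connected undirected network has no stationary distribution, and take $\nu$ from Lemma~\ref{lem-escape}. Here $\cD=\frac2N\|(\sqrt L\otimes I)v\|^2$. Lemma~\ref{lem-limit}(iii) with $B=\sqrt L$, together with \eqref{budget}, gives
\[
n\kappa_\star\tr\sqrt L\le\Big(\frac{2n\tr L}{\varepsilon^2}\cdot\frac{Nn\varepsilon^2}2\Big)^{1/2}=n\sqrt{N\tr L}.
\]
This proves Theorem~\ref{thm3}.

In Corollary~\ref{cor2}, (iii) clearly implies (ii). If $\langle b,f\rangle\equiv0$ with $b\ne0$, then $\langle b,\sum_i\pi_ix_i\rangle$ is a nondegenerate Brownian motion. So (ii) implies (i).

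Assume (i). The formula for $\kappa$ defines a lower semicontinuous function, with values in $[1,\infty]$, on the compact set of unit zeros of $f$. If $\kappa_\star=1$, then $J_u$ is therefore skew-symmetric at some zero $u$. The terms of degree two in $\eta$ in the identity $\langle u+\eta,f(u+\eta)\rangle=0$ give $\langle u,f(\eta)\rangle=-\langle\eta,J_u\eta\rangle=0$, contrary to (i). Hence $\kappa_\star>1$.

H\"older's inequality gives $(\tr L)^3\le(\tr\sqrt L)^2\tr L^2$. For a regular graph of degree $d$ with equal weights, it follows that
\[
\frac{N\tr L}{(\tr\sqrt L)^2}\le\frac{N\tr L^2}{(\tr L)^2}=1+\frac1d .
\]
So Theorem~\ref{thm3} applies whenever $d>1/(\kappa_\star^2-1)$, which is (iii).

\section{Leader-follower Networks}\label{sec-lf}
Now let the fixed graph only contain a directed spanning tree. Its roots form a strongly connected set $\cV_0$ that receives no edge from the other agents, the followers. The vector $\pi$ is supported on $\cV_0$. The case $|\cV_0|=1$ is the leader-follower setting of \cite{yang}, except that the leader now receives noise like every other agent.

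\begin{theorem}\label{thm4}
Let Assumption~\ref{ass1} hold. A fixed network with a directed spanning tree has a stationary distribution if and only if $|\cV_0|\ge2$ and the subnetwork on $\cV_0$ has one. Under Assumption~\ref{ass2}, this means $|\cV_0|\ge2$ and $\|\pi\|^2<\gamma_\star$.
\end{theorem}

\begin{proof}
The roots evolve autonomously, so a stationary distribution of the network projects to one for $\cV_0$. The norm of a single root is a multiple of a Bessel process of dimension $n$, which has none.

Conversely, suppose that the subnetwork on $\cV_0$ has a stationary distribution, and let $\cH$ be its energy. The block $L'$ of $L$ indexed by the followers is a nonsingular M-matrix, so $b\T=\mathbf 1\T(L')^{-1}$ has positive entries. Put $\Psi=\sum_{i\notin\cV_0}b_i\|x_i\|^2$. By \eqref{polar}, $\cA\Psi\le-c\Psi+C(1+\cH)$. Therefore
\[
\cA\log(1+\cH+\Psi)\le-c+C\,\frac{1+\cH}{1+\cH+\Psi}.
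\]
The logarithm is nonnegative and vanishes at $x=0$. So the $\mu_T$-mean of the fraction is at least $c/C$ for all $T$. If the network had no stationary distribution, Lemma~\ref{lem-escape} would give $\cH+\Psi\to\infty$ in $\mu_T$-probability, while $\cH$ is tight. That mean would then tend to zero, a contradiction. The last assertion follows from Theorem~\ref{thm2}.
\end{proof}

\section{Conclusions}\label{sec-conc}
We studied the common energy level of polynomial agents that preserve the norm and volume, under independent isotropic noise. Without elliptic directions, uniform joint strong connectivity keeps every moment bounded. For homogeneous quadratic agents with nonresonant elliptic directions on a fixed strongly connected graph, a stationary distribution exists exactly when $\|\pi\|^2<\gamma_\star$. Influence must thus be spread over enough agents, and followers do not count. For resonant dynamics we obtained a sufficient condition on fixed undirected graphs. We leave open the exact threshold for resonant dynamics and for switching graphs, as well as the case of a convex first integral that is not quadratic.

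\end{document}
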